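\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Common Refinements and Optimal Splits]{Common Refinements, Optimal Splits, and a Short Proof of Zimmermann's Theorem on Impurity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zimmermann's theorem that an impurity function $f$ splits more positively purely than an impurity function $g$ exactly when $f''/g''$ is increasing. Two splits that are not nested can be viewed as two groupings of the same three blocks, and both directions of the theorem follow by applying the definition of convexity once to each grouping. We also settle Zimmermann's conjectured extension to nonsmooth concave functions: it holds when $g$ is strictly concave, and can fail otherwise.
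\end{abstract}

\maketitle

\section{Introduction}

A classification tree is grown by choosing at each node the split that minimizes the weighted impurity of the children \cite{BFOS84}. The usual impurity functions treat the two classes alike. When one class is rare or costly to miss, one may prefer an asymmetric function, as proposed by Marcellin, Zighed, and Ritschard \cite{MZR06}. Zimmermann \cite[Theorem 12]{Zi19} determined the effect of such a choice on a single split: $f$ always isolates Class 1 at least as purely as $g$ does if and only if $f''/g''$ is increasing.

The only earlier proof we know of is the original one. It normalizes $f$ and $g$ so that they share two zeros and a slope, applies Rolle's Theorem twice, and follows the signs of $g-f$ and its first two derivatives across several subintervals. The resulting four-point inequality is then rearranged into a comparison of the points where certain chords cross. The converse requires a strict version of that inequality and further estimates on the crossing points.

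In this paper we replace these steps by one observation about the splits themselves. Two splits that are not nested have a common refinement into three blocks, and the proportion $t$ of Class 1 in the middle block does not depend on $f$ or $g$. The two splits are then ranked in the same way by every function that is convex to the left of $t$ and concave to the right of $t$ (Lemma \ref{lem:key}). Each direction of the theorem is a single application of this fact (Theorem \ref{thm:main}).

Several other ingredients have earlier sources. From \cite{Zi19} we keep the comparison of two splits at a time, the separate treatment of nested splits, and the passage in the converse to an interval where $f''/g''$ strictly decreases. That paper also uses a combination of $f$ and $g$ whose second derivative changes sign once. Placing the sign change at a prescribed point, in order to compare Jensen gaps on its two sides, is a device used for quadratic $g$ in work on Levinson's inequality \cite{BPP15,PPW15}. A different route would write the reduction in impurity as an integral against $-f''$ (see \cite{RW11} and \cite[Remark 17]{Zi19}) and count sign changes of kernels in the manner of Karlin and Novikoff \cite{KN63}. In information design, Lyu, Suen, and Zhang \cite{LSZ23} make an observation akin to Lemma \ref{lem:key} in this integral form, and show that an increasing ratio of second derivatives moves the cutoffs of an optimal interval partition to the right. Our proof needs no integral representation and uses no result from these papers.

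Section \ref{sec:notation} fixes notation, and Section \ref{sec:example} illustrates the refinement. Section \ref{sec:main} contains the whole proof. In Section \ref{sec:smooth}, which the proof does not use, we take up the conjecture on nonsmooth functions made in \cite[Remark 18]{Zi19}.

\section{Preliminary Conventions and Notation}\label{sec:notation}

We use the terminology of \cite{Zi19}, and ``increasing'' always means nondecreasing. The {\it positive prevalence} of a node is the fraction of its weight that belongs to Class 1. Consider a node of weight $1$ and positive prevalence $c\in(0,1)$. A {\it split} of it is recorded as the pair $s=(a,b)\in[0,c)\times(c,1]$ of positive prevalences of its left and right children. These average to $c$, so the children have weights $(b-c)/(b-a)$ and $(c-a)/(b-a)$. For any $k:[0,1]\to\mathbb{R}$, the {\it impurity} of $s$ is
$$
I_k(s)=\frac{b-c}{b-a}\,k(a)+\frac{c-a}{b-a}\,k(b),
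$$
which is the height at $c$ of the chord of $k$ over $[a,b]$. Whenever two splits $s_1=(a_1,b_1)$ and $s_2=(a_2,b_2)$ are being compared, we write
$$
D(k)=I_k(s_1)-I_k(s_2).
$$
Thus $D$ is linear in $k$, and $D(k)\geq0$ says that $s_2$ is at least as good as $s_1$ for $k$.

\section{Three Blocks for a Pair of Splits}\label{sec:example}

An example from \cite{Zi19} shows the idea. Take $c=0.4$, $s_1=(0.1,0.6)$, and $s_2=(0.25,0.75)$, and imagine that the node consists of the following blocks:
$$
\begin{array}{l|ccc}
 & L & M & R\\ \hline
\text{weight} & 0.4 & 0.3 & 0.3\\
\text{positive prevalence} & 0.1 & 0.45 & 0.75
\end{array}
$$
Merging $M$ with $R$ produces $s_1$, while merging $M$ with $L$ produces $s_2$. The first merge involves only prevalences in $[0.45,1]$, and it cannot lower the impurity if $k$ is concave there. The second involves only prevalences in $[0,0.45]$, and it cannot raise the impurity if $k$ is convex there. For such a $k$, then, $s_2$ is at least as good as $s_1$.

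The blocks need not occur in the actual dataset, since impurities depend only on weights and prevalences.

\section{Comparison of Optimal Splits for Two Impurity Functions}\label{sec:main}

We first recall the two definitions from \cite{Zi19} that appear in the theorem.

\begin{definition}
A continuous $f:[0,1]\to\mathbb{R}$ is a {\it preimpurity function} if on $(0,1)$ it is $C^3$ and satisfies $f''<0$.
\end{definition}

\begin{definition}\label{def:pure}
Given $c\in(0,1)$ and a nonempty finite set $S\subseteq[0,c)\times(c,1]$, call a split {\it optimal for $f$} if it minimizes $I_f$ over $S$. Let $\beta_f$ be the largest $b$, and $\alpha_f$ the smallest $a$, among the splits $(a,b)$ optimal for $f$. Then $f$ {\it splits more positively purely than} $g$ if $\beta_f\geq\beta_g$ for all $c$ and $S$, and $g$ {\it splits more negatively purely than} $f$ if $\alpha_g\leq\alpha_f$ for all $c$ and $S$.
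\end{definition}

\begin{lemma}\label{lem:key}
Let $0\leq a_1<a_2<c<b_1<b_2\leq1$. There is a $t\in(a_2,b_1)$ such that $D(k)\geq0$ for every $k$ that is convex on $[a_1,t]$ and concave on $[t,b_2]$. The inequality is strict unless $k$ is affine on each of these intervals.
\end{lemma}

\begin{proof}
Let $l=\frac{b_1-c}{b_1-a_1}$ be the left weight of $s_1$ and $r=\frac{c-a_2}{b_2-a_2}$ the right weight of $s_2$. Both denominators exceed $b_1-a_2$, so $m=1-l-r$ is positive. Define $t$ by $c=la_1+mt+rb_2$. Each split averages to $c$, that is, $c=(l+m)a_2+rb_2=la_1+(m+r)b_1$. Hence
$$
a_2=\frac{la_1+mt}{l+m},\qquad b_1=\frac{mt+rb_2}{m+r}.
$$
Since $a_1<a_2$ and $b_1<b_2$, these averages force $a_2<t<b_1$. Convexity at the first average and concavity at the second give
$$
\underbrace{(l+m)k(a_2)+rk(b_2)}_{I_k(s_2)}\ \leq\ lk(a_1)+mk(t)+rk(b_2)\ \leq\ \underbrace{lk(a_1)+(m+r)k(b_1)}_{I_k(s_1)}.
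$$
Equality in either step means that $k$ meets its chord at an interior point of the corresponding interval, and is therefore affine there.
\end{proof}

\begin{theorem}[Zimmermann]\label{thm:main}
For preimpurity functions $f$ and $g$, the function $f$ splits more positively purely than $g$ if and only if $h=f''/g''$ is increasing on $(0,1)$.
\end{theorem}

\begin{proof}
Note that $h>0$. For $t\in(0,1)$, the function $k_t=f-h(t)g$ is continuous on $[0,1]$, and on $(0,1)$ it satisfies
\begin{equation}\label{eq:kt}
k_t''=\bigl(h-h(t)\bigr)\,g''.
\end{equation}

$(\Leftarrow)$ By (\ref{eq:kt}), every $k_t$ is convex on $[0,t]$ and concave on $[t,1]$. Given $c$ and $S$, let $s_1$ be optimal for $f$ and $s_2$ optimal for $g$, with $b_1<b_2$. It is enough to show that $s_2$ is then optimal for $f$ as well, that is, $D(f)\geq0$.

If $a_2\leq a_1$, concavity puts both ends of the chord of $f$ over $[a_1,b_1]$ on or above its chord over $[a_2,b_2]$, so $D(f)\geq0$. If $a_1<a_2$, take $t$ from Lemma \ref{lem:key}. Then $D(k_t)\geq0$, and $D(g)\geq0$ by optimality of $s_2$, so
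$$
D(f)=D(k_t)+h(t)D(g)\geq0.
$$

$(\Rightarrow)$ If the $C^1$ function $h$ is not increasing, then $h'<0$ on some interval. Choose $a_1<a_2<b_1<b_2$ inside it. By strict concavity, the chord of $g$ over $[a_1,b_1]$ lies strictly below the chord over $[a_2,b_2]$ at $a_2$, and strictly above it at $b_1$. Let $c\in(a_2,b_1)$ be the point where they cross, so that $D(g)=0$, and take $t$ from Lemma \ref{lem:key}. By (\ref{eq:kt}), $-k_t$ is strictly convex on $[a_1,t]$ and strictly concave on $[t,b_2]$, so
$$
D(f)=D(k_t)+h(t)D(g)=D(k_t)<0.
$$
In $S=\{s_1,s_2\}$, both splits are thus optimal for $g$ while only $s_1$ is optimal for $f$. Hence $\beta_f=b_1<b_2=\beta_g$.
\end{proof}

\begin{remark}
The tie in the last step is only a convenience. Increasing $c$ slightly gives $D(f)<0<D(g)$, so that each function has a unique optimal split.
\end{remark}

The companion result for Class 0 \cite[Theorem 13]{Zi19} follows by exchanging the classes.

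\begin{corollary}
For preimpurity functions $f$ and $g$, the function $g$ splits more negatively purely than $f$ if and only if $g''/f''$ is decreasing on $(0,1)$.
\end{corollary}

\begin{proof}
The reflection $p\mapsto1-p$ sends $c$ to $1-c$ and $(a,b)$ to $(1-b,1-a)$. So the first condition says that $g(1-p)$ splits more positively purely than $f(1-p)$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Some Remarks on the Smoothness Assumption}\label{sec:smooth}

Definition \ref{def:pure} makes sense for all continuous concave $f$ and $g$ on $[0,1]$. Recall that a continuous function on an open interval is convex exactly when its distributional second derivative is a nonnegative, locally finite measure \cite{Sc66}. Zimmermann \cite[Remark 18]{Zi19} conjectured that in this generality $f$ splits more positively purely than $g$ if and only if the measure $f''$ is absolutely continuous with respect to $g''$ and has an increasing density. Since Lemma \ref{lem:key} involves no derivatives, it can be used to decide the question.

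\begin{theorem}\label{thm:nonsmooth}
Let $f$ and $g$ be continuous and concave on $[0,1]$, with $g$ strictly concave. Then $f$ splits more positively purely than $g$ if and only if $f''=hg''$ as measures on $(0,1)$ for some increasing $h:(0,1)\to[0,\infty)$.
\end{theorem}

\begin{proof}
$(\Leftarrow)$ The argument for Theorem \ref{thm:main} applies unchanged, with (\ref{eq:kt}) read as an identity of measures.

$(\Rightarrow)$ For $x<y<z$, let $J_k(x,y,z)$ be $k(y)$ minus the height at $y$ of the chord of $k$ over $[x,z]$. Then $J_f\geq0$ and $J_g>0$, and we put $Q=J_f/J_g$. Given $a_1<a_2<b_1<b_2$, choose $c\in(a_2,b_1)$ with $D(g)=0$ as before. The hypothesis, applied to $S=\{s_1,s_2\}$, gives $D(f)\geq0$. Write $c=(1-\theta)a_2+\theta b_1$ with $0<\theta<1$. Since $D(k)$ is affine in $c$,
$$
D(k)=\theta J_k(a_2,b_1,b_2)-(1-\theta)J_k(a_1,a_2,b_1).
$$
For $k=g$ the two terms have the same positive value. Dividing $D(f)\geq0$ by this value yields
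\begin{equation}\label{eq:slide}
Q(a_1,a_2,b_1)\leq Q(a_2,b_1,b_2).
\end{equation}

Fix $t\in(0,1)$, a triple in $[0,t]$, and a triple in $[t,1]$. List their five or six distinct points in order and apply (\ref{eq:slide}) to each run of four consecutive points. This shows that $Q$ is no larger on the first triple than on the second. Hence the supremum $\lambda(t)$ of $Q$ over triples in $[0,t]$ is finite, and $J_f-\lambda(t)J_g$ is nonpositive on triples in $[0,t]$ and nonnegative on triples in $[t,1]$. In other words, $f-\lambda(t)g$ is convex on $[0,t]$ and concave on $[t,1]$. For the measures $\mu=-f''$ and $\nu=-g''$, this reads
$$
\mu\leq\lambda(t)\nu\ \text{ on }(0,t),\qquad \mu\geq\lambda(t)\nu\ \text{ on }(t,1).
$$
As $t$ is arbitrary, the first inequality gives $\mu\ll\nu$, so $\mu=h\nu$ for some $h$. Outside a single $\nu$-null set of points $p$, we then have
$$
\lambda(u)\leq h(p)\leq\lambda(v)\qquad\text{for all rational $u,v$ with }0<u<p<v<1.
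$$
Redefine $h=\lambda$ on that null set. Since $\lambda$ is increasing, these bounds now hold for every $p\in(0,1)$, and so $h$ is finite, nonnegative, and increasing.
\end{proof}

\begin{remark}
Inequality (\ref{eq:slide}) is an instance of the classical notion of convexity with respect to a Chebyshev system, here $(1,p,-g)$, and $Q$ is a generalized divided difference of $-f$; see for example \cite{Wa06}.
\end{remark}

Finally, the conjecture is false if strict concavity of $g$ is dropped.

\begin{proposition}
Let $f(p)=\min(p,1-p)$ and $g(p)=\frac14(1-p)-\max(\frac12-p,0)^2$. Then $f$ splits more positively purely than $g$, but $f''$ is not absolutely continuous with respect to $g''$.
\end{proposition}

\begin{proof}
Both functions are continuous and concave. The measure $f''$ has an atom at $\frac12$, whereas $g''$ has no atoms because $g$ is $C^1$.

Let $s_1$ be optimal for $f$ and $s_2$ optimal for $g$, with $b_1<b_2$. As in Theorem \ref{thm:main}, we need $D(f)\geq0$, and concavity gives this when $a_2\leq a_1$. Otherwise take $t$ from Lemma \ref{lem:key}. If $a_1<\frac12<t$, then $-g$ is convex but not affine on $[a_1,t]$ and is affine on $[t,b_2]$. The lemma then gives $D(g)<0$, contrary to the optimality of $s_2$. So $\frac12\notin(a_1,t)$. Thus $f$ is affine on $[a_1,t]$ and concave on $[t,b_2]$, and the lemma gives $D(f)\geq0$.
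\end{proof}

\end{document}
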